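# Spectral Design with Prior Information on Ellipsoids: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of adding $k$ design vectors, the columns of $X$, to an experiment with prior information matrix $A\in\mathbb R^{d\times d}$ so as to minimize $\operatorname{Tr}\varphi(A+XX^\top)$, where $\varphi$ is convex. If the design vectors range over a Euclidean ball, then this nonconvex problem is known to be efficiently solvable whatever the criterion. We ask which criteria remain tractable when the ball is replaced by an ellipsoid, and we answer the question for every convex $\varphi$, with no smoothness assumption. The problem is trivial if $\varphi$ is non-decreasing, and it has an exact convex reformulation if $\varphi'$ is a Möbius function. In all other cases it is NP-hard to approximate the optimal value within an additive error proportional to $d$. In particular, unless P = NP, the only tractable criteria in Kiefer's family are D-, E-, and T-optimality. Each of the others has a constant-factor approximation but no approximation scheme, even on ellipsoids arbitrarily close to a ball.

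**Key words.** spectral design, optimal experimental design, Kiefer's criteria, hardness of approximation, Loewner matrix, property (T).

**AMS subject classifications.** Primary: 62K05. Secondary: 68Q17, 90C26, 15A18.

## 1 Introduction

Suppose that earlier observations on a linear model with $d$ parameters have produced a positive definite information matrix $A$, and that $k$ more observations can be made. Choosing the design vectors $x^1,\dots,x^k\in\mathbb R^d$ gives the information matrix $S=A+XX^\top$, where $X=[x^1,\dots,x^k]$. The usual measures of its quality are Kiefer's criteria [18],
$$
\Phi_p(S):=\Big(\frac1d\sum_{j=1}^d\lambda_j(S)^p\Big)^{1/p},\qquad -\infty\le p\le 1,
$$
which are to be maximized. Here $\lambda_1\le\dots\le\lambda_d$ denote eigenvalues, $\Phi_0=\det^{1/d}$, and $\Phi_{-\infty}=\lambda_1$. The values $p=1,0,-1,-\infty$ give T-, D-, A-, and E-optimality.

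Kleywegt, Milz, Singh, and Xie [11] showed that on the Euclidean ball the choice of criterion has no bearing on the difficulty of the problem. One efficiently computable design is optimal for all non-increasing symmetric convex functions of the eigenvalues, and a one-dimensional search handles non-monotone functions. They remark that the Euclidean geometry is a restriction. We ask what happens under the mildest change of geometry: *for which criteria does tractability survive when the ball becomes an ellipsoid?*

### 1.1 Ellipsoidal Design Problem

Let $W\succ0$ and $B_W:=\{x\in\mathbb R^d:x^\top Wx\le1\}$. For a fixed convex function $\varphi:(0,\infty)\to\mathbb R$, we study
$$
\mathrm{OPT}_\varphi(A,W,k):=\min\big\{\operatorname{Tr}\varphi(A+XX^\top):x^1,\dots,x^k\in B_W\big\}.\tag{Ellipsoid-Design}
$$
Maximizing $\Phi_p$ with finite $p$ corresponds to $\varphi(x)=-x^p/p$, or to $\varphi(x)=-\log x$ if $p=0$.

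We write $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\|\cdot\|$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_1$ for the Frobenius, operator, and trace norms. By [11, Corollary 1.3 and Section 3], a matrix equals $ZZ^\top$ for some $Z$ with $k$ columns in the unit ball if and only if it is positive semidefinite with trace and rank at most $k$. Moreover, $Z$ can be computed in time $O(d^3+kd)$. Taking $X=W^{-1/2}Z$, we may therefore optimize over $M=XX^\top$ in
$$
\mathcal M(W,k):=\{M\succeq0:\langle W,M\rangle\le k,\ \operatorname{rank}M\le k\}.
$$
This set is convex if $k\ge d$, so the case of interest is $k<d$. The next example shows that a design optimal for all criteria no longer exists.

**Example 1.1.** Let $d=2$, $k=1$, $A=\operatorname{diag}(1,2)$, and $W=\operatorname{diag}(1,1/4)$. The D-optimal vectors maximize $x^\top A^{-1}x$ over $B_W$. They are $\pm(0,2)^\top$ and give the eigenvalues $(1,6)$. They are not E-optimal, because $(1,0)^\top$ gives the eigenvalues $(2,2)$.

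### 1.2 Motivation from Derivative-Free Optimization and Bayesian Design

In [11], the design vectors are sampling directions for estimating a gradient, and the ball reflects an isotropic bound on curvature. Suppose instead that the linearization error of a step $v$ is bounded by $\frac12v^\top Wv$. Then the steps with a given error bound form a multiple of $B_W$. The worst-case gradient error leads to the E-criterion, whereas the mean squared error caused by uncorrelated noise leads to the A-criterion. We will see that the first problem is easy and the second is hard.

Ellipsoids also arise when the design region is a ball but the loss is weighted. For $\Psi\succ0$, minimizing the Bayes risk $\operatorname{Tr}\Psi(R+ZZ^\top)^{-1}$ of Chaloner [6] over the unit ball is A-optimal design with $W=\Psi$ and $A=\Psi^{-1/2}R\Psi^{-1/2}$.

### 1.3 Our Contributions

By a *Möbius function* we mean a quotient of two real affine functions, constants included. A convex $\varphi:(0,\infty)\to\mathbb R$ has a Möbius derivative if and only if
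$$
\varphi(x)=c_0+c_1x+c_2x^2\quad\text{or}\quad\varphi(x)=c_0+c_1x-c_2\log(x+s),\qquad c_2,s\ge0.\tag{1}
$$

**Theorem 1.1.** *Let $\varphi:(0,\infty)\to\mathbb R$ be convex.*

1. *If $\varphi$ is non-decreasing, then $X=0$ is optimal. If $\varphi$ has the form (1), then (Ellipsoid-Design) has an exact convex reformulation, and an $\varepsilon$-optimal design can be computed in time polynomial in the input size, $k$, and $\log(1/\varepsilon)$.*
2. *For every other $\varphi$, there is $\gamma>0$ such that it is NP-hard to approximate $\mathrm{OPT}_\varphi(A,W,k)$ within an additive error $\gamma d$. This holds with the spectra of $A$ and $W$ confined to a fixed compact subset of $(0,\infty)$.*
3. *Suppose that $\varphi$ is as in part 2 and is twice differentiable with $\varphi'<0<\varphi''$. Then for every $\delta>0$, part 2 holds, with $\gamma$ depending on $\delta$, for instances in which $k=d/2$ and both $A$ and $W$ have condition number at most $1+\delta$.*

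As in [11], our algorithms use real arithmetic and eigendecompositions. The hardness results are in the Turing model with rational $A$ and $W$. The reduction depends on $\varphi$ only through finitely many rational constants, so $\varphi$ need not be computable. Whenever the objective can be evaluated efficiently, finding a nearly optimal design is at least as hard as approximating the optimal value.

**Corollary 1.2.** *Consider the problem of maximizing $\Phi_p(A+XX^\top)$ over $x^1,\dots,x^k\in B_W$.*

1. *For $p\in\{-\infty,0,1\}$, it can be solved to any accuracy in polynomial time.*
2. *For every other $p<1$ and every $\delta>0$, there is $\gamma>0$ such that approximating its value within a factor $1-\gamma$ is NP-hard, even if $A$ and $W$ have condition number at most $1+\delta$.*
3. *For these $p$ and every $\varepsilon>0$, a design within a factor $2^{-\max\{1,1/|p|\}}-\varepsilon$ of the optimum can be computed in polynomial time.*

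Möbius functions enter for the following reason. If $A$ is close to $aI$ and $W$ is close to $I/(b-a)$, then a good design raises the information on some $k$-dimensional subspace from $a$ to about $b$. To second order, the cost is a quadratic function of the projector onto that subspace. Its quadratic part is proportional to
$$
\Big(\frac{\varphi'(b)-\varphi'(a)}{b-a}\Big)^2-\varphi''(a)\varphi''(b),\tag{2}
$$
which vanishes identically exactly when $\varphi'$ is a Möbius function. We show that a nonzero value of either sign allows us to encode Max-Cut.

### 1.4 Related Literature

The closest work is [11]. For design vectors of prescribed Euclidean lengths, completions that are optimal for all convex criteria were found earlier by Massey, Ruiz, and Stojanoff [15] and by Fickus, Marks, and Poteet [8]. The tractable side of Theorem 1.1 uses classical tools. The D-criterion reduces by a change of variables to water filling, as for Gaussian vector channels [21]. Lemma 2.1 is a constructive variant of Poon's convexity theorem for orbits of real symmetric matrices [17]. The main new assertion is that there are no further tractable criteria.

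Design over a finite candidate set is known to be NP-hard and hard to approximate [2, 5, 16]. In those reductions, the list of candidates carries the combinatorial structure. Here every point of an ellipsoid is a candidate, and an instance consists of two matrices.

General quadratic optimization over the Grassmannian is NP-hard [12, 20]. Shu [19] proved NP-hardness of the unbalanced Procrustes problem, which is also specified by two matrices, and notes that his proof gives no substantial hardness of approximation. When (2) is positive, our second-order problem has the form studied by Ayral et al. [1], who rewrite it with a commutator and analyze its perturbations.

Our reduction borrows two ideas. Producing an interaction as the second-order effect of a large penalty is the method of perturbation gadgets [10]. Obtaining a dimension-free spectral gap from property (T) is due to Margulis [13], and its use for conjugation actions is familiar from quantum expanders [9].

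## 2 Convex Reformulations and Algorithms

In this section, we prove part 1 of Theorem 1.1 and parts 1 and 3 of Corollary 1.2. The statement about non-decreasing $\varphi$ follows from $\lambda_j(A+M)\ge\lambda_j(A)$.

### 2.1 Criteria with a Möbius Derivative

For both families in (1), subtracting the constant $\operatorname{Tr}\varphi(A)$ puts the problem in the form
$$
\min\Big\{\sum_{j=1}^dh(\lambda_j(N))+\langle C,N\rangle:N\in\mathcal M(\hat W,k)\Big\},\tag{Split-Design}
$$
with $h$ convex on $[0,\infty)$ and $\hat W\succ0$. For the quadratic family, take $N=M$, $h(y)=c_2y^2$, $C=c_1I+2c_2A$, and $\hat W=W$. For the logarithmic family, let $P=A+sI$, and take $N=P^{-1/2}MP^{-1/2}$, $h(y)=-c_2\log(1+y)$, $C=c_1P$, and $\hat W=P^{1/2}WP^{1/2}$.

Consider the relaxation
$$
\begin{aligned}\min_{y,N}\quad&\sum_{j=1}^dh(y_j)+\langle C,N\rangle\\ \text{s.t.}\quad&y_1\ge\dots\ge y_d\ge0,\quad y_j=0\ \ \forall\,j>k,\\&\lambda(N)\text{ is majorized by }y,\quad\langle\hat W,N\rangle\le k.\end{aligned}\tag{Relaxed-Split}
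$$
It is a convex program, because the sum of the $j$ largest eigenvalues of a symmetric matrix $N$ is convex in $N$. The next lemma shows that it is exact.

**Lemma 2.1.** *If $\lambda(N)$ is majorized by $y$, then one can compute a symmetric $N'$ with eigenvalues $y$ such that $\langle\hat W,N'\rangle=\langle\hat W,N\rangle$ and $\langle C,N'\rangle\le\langle C,N\rangle$.*

*Proof.* The vector $\lambda(N)$ is obtained from $y$, up to order, by at most $d-1$ explicit transfers, each of which moves two coordinates toward their mean [14, Lemma 2.B.1]. We undo the transfers one at a time. Thus suppose that two eigenvalues $\bar\lambda\pm r$ of the current matrix $N$ must become $\bar\lambda\pm r'$, where $r'\ge r\ge0$.

The traceless symmetric matrices supported on the span of the two eigenvectors form a two-dimensional space. It contains some $\Delta\ne0$ with $\langle\hat W,\Delta\rangle=0$, and after a change of sign $\langle C,\Delta\rangle\le0$. Along $N+t\Delta$, the other eigenvalues are fixed and these two are $\bar\lambda\pm r(t)$. Here $r(t)^2$ is a quadratic polynomial with positive leading coefficient, and $r(0)=r$. Choose $t\ge0$ with $r(t)=r'$. ∎

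The feasible set of (Relaxed-Split) is bounded, and an eigendecomposition provides a separation oracle. We solve it to accuracy $\varepsilon$ by the ellipsoid method, apply Lemma 2.1 to obtain $N'\in\mathcal M(\hat W,k)$, and factor the corresponding $M$ as in Section 1.1. This proves part 1 of Theorem 1.1, which covers $p=0$ and $p=1$.

### 2.2 E-Optimal Design

**Proposition 2.2.** *Let $N_t$ be the positive part of $C_t:=W^{1/2}(tI-A)W^{1/2}$. Some $M\in\mathcal M(W,k)$ satisfies $\lambda_1(A+M)\ge t$ if and only if $N_t$ has trace and rank at most $k$. In that case, $M=W^{-1/2}N_tW^{-1/2}$ is such a matrix.*

*Proof.* The condition on $M$ says that $N=W^{1/2}MW^{1/2}\succeq C_t$. Compressing to the range of $N_t$ shows that any such $N\succeq0$ has trace and rank at least those of $N_t$. Also $N_t\succeq C_t$. ∎

Bisection over $t\in[\lambda_1(A),\lambda_1(A)+k/\lambda_1(W)]$ now settles the case $p=-\infty$.

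### 2.3 Approximation for the Other Kiefer Criteria

We use Rotfel'd's inequality $\operatorname{Tr}(S+S')^\theta\le\operatorname{Tr}S^\theta+\operatorname{Tr}S'^\theta$, valid for $S,S'\succeq0$ and $0<\theta\le1$ [4, Chapter IV].

*Proof of Corollary 1.2, part 3.* We may assume that $k<d$, since otherwise the problem is convex. The loss $\varepsilon$ comes only from solving convex programs approximately.

If $0<p<1$, let $M'$ maximize $\operatorname{Tr}M^p$ over $\mathcal M(W,k)$. This is an instance of (Split-Design). Every feasible $M$ satisfies $\operatorname{Tr}(A+M)^p\le\operatorname{Tr}A^p+\operatorname{Tr}M'^p\le2\operatorname{Tr}(A+M')^p$.

If $p=-\theta<0$, let $v$ be the minimum of $\operatorname{Tr}(A+M)^{-\theta}$ over $\mathcal M(W,k)$. Let $[P,P_\perp]$ be an orthonormal eigenbasis of $A$, with $P$ corresponding to the $k$ smallest eigenvalues. Let $M$ minimize $\operatorname{Tr}(P^\top(A+M)^{-1}P)^\theta$ subject to $M\succeq0$ and $\langle W,M\rangle\le k$. This problem is convex, because $(P^\top S^{-1}P)^{-1}$ is matrix concave in $S$ [18, Chapter 3]. By interlacing, its value is at most $v$.

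Put $Z=(A+M)^{-1}P$ and $M'=MZ(Z^\top MZ)^+Z^\top M$. Then $0\preceq M'\preceq M$, $\operatorname{rank}M'\le k$, and $M'Z=MZ$. Hence $M'$ is feasible, and $\Sigma=(A+M')^{-1}$ satisfies $\Sigma P=Z$. It follows that $\operatorname{Tr}(P^\top\Sigma P)^\theta\le v$. Weyl's inequality $\lambda_j(A+XX^\top)\le\lambda_{j+k}(A)$ and $\Sigma\preceq A^{-1}$ give
$$
\operatorname{Tr}(P_\perp^\top\Sigma P_\perp)^\theta\le\sum_{j>k}\lambda_j(A)^{-\theta}\le v.
$$
Finally, write $\Sigma=\Sigma^{1/2}PP^\top\Sigma^{1/2}+\Sigma^{1/2}P_\perp P_\perp^\top\Sigma^{1/2}$. Rotfel'd's inequality for $\theta\le1$, and the triangle inequality for $\theta\ge1$, give $\operatorname{Tr}\Sigma^\theta\le2^{\max\{1,\theta\}}v$. ∎

## 3 Lower and Upper Bounds near the Ball

In this section, we estimate the optimal value to second order when $A$ and $W$ are nearly scalar. It is essential that all errors are of the form $o(\varepsilon^2)d$, uniformly in $d$.

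Let $\psi$ be convex on an interval $(a_0,\infty)$ with $a_0\ge0$. Throughout, $\psi'$ denotes the right derivative. We call $x$ *regular* if $\psi'$ is differentiable at $x$ and $\psi''(x)>0$. At such a point, $\psi$ has a second-order Taylor expansion. Fix regular points $a<b$ with $\psi'(b)<0$, and define the positive numbers
$$
\ell:=b-a,\quad\mu:=-\psi'(b),\quad\alpha:=\psi''(a),\quad\beta:=\psi''(b),\quad\tau:=\frac{\psi'(b)-\psi'(a)}{b-a}.
$$
Let $d=2k$. The symbol $\Pi$ always denotes an orthogonal projector of rank $k$. For symmetric $E$, put
$$
E_{11}=\Pi E\Pi,\qquad E_{12}=\Pi E(I-\Pi),\qquad E_{22}=(I-\Pi)E(I-\Pi).
$$

**Proposition 3.1.** *Let $H$ and $C$ be symmetric matrices of operator norm at most $\Lambda$, with $\operatorname{Tr}H=0$. Suppose that the symmetric matrices $A$ and $W$ satisfy*
$$
\|A-aI-\varepsilon H\|_{\rm op}\le\varepsilon^3,\qquad\|\mu\ell W-(\mu I-\varepsilon\tau H+\varepsilon^2C)\|_{\rm op}\le\varepsilon^3.\tag{3}
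$$
*Let $v_0:=k(\psi(a)+\psi(b))$ and*
$$
q(\Pi):=\Big(\tau-\frac{\tau^2}{2\beta}\Big)\|H_{11}\|^2+\tau\|H_{12}\|^2+\frac\alpha2\|H_{22}\|^2+\ell\langle C,\Pi\rangle.
$$
*Then, as $\varepsilon\downarrow0$,*
$$
\varepsilon^2\min_\Pi q(\Pi)-o(\varepsilon^2)d\ \le\ \mathrm{OPT}_\psi(A,W,k)-v_0\ \le\ \varepsilon^2\min_{\Pi:\langle H,\Pi\rangle=0}q(\Pi)+o(\varepsilon^2)d,
$$
*where the $o(\varepsilon^2)$ terms depend only on $\psi,a,b,\Lambda$.*

We prove the two bounds in Sections 3.2 and 3.3. Changing $C$ by at most $\varepsilon$ in operator norm changes $q$ by $O(\varepsilon d)$. We may therefore assume that $V:=\mu\ell W$ equals $\mu I-\varepsilon\tau H+\varepsilon^2C$. The trace constraint then reads $\langle V,M\rangle\le\mu\ell k$.

### 3.1 A Second-Order Expansion

**Lemma 3.2.** *Let $s_1\ne s_2$, and suppose that $f(s_i+t)=f(s_i)+f_i't+\frac12f_i''t^2+o(t^2)$ for $i=1,2$. Let $S=s_1\Pi+s_2(I-\Pi)$. Then, for symmetric $E$ and uniformly in $d$ and $\Pi$,*
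$$
\operatorname{Tr}f(S+E)=\sum_{i=1}^2\Big(kf(s_i)+f_i'\operatorname{Tr}E_{ii}+\frac{f_i''}2\|E_{ii}\|^2\Big)+\frac{f_1'-f_2'}{s_1-s_2}\|E_{12}\|^2+o(\|E\|_{\rm op}^2)\,d.
$$

*Proof.* Every eigenvalue of $S+E$ is within $\|E\|_{\rm op}$ of $s_1$ or $s_2$. Replacing $f$ by a polynomial with the same two expansions thus changes the left-hand side by $o(\|E\|_{\rm op}^2)d$. By linearity, it suffices to consider $f(x)=x^j$.

In $\operatorname{Tr}(S+E)^j$, the terms of degree one and two in $E$ are $j\operatorname{Tr}(S^{j-1}E)$ and $\frac j2\sum_{i=0}^{j-2}\operatorname{Tr}(S^iES^{j-2-i}E)$. Writing them in blocks gives the displayed terms. Each remaining term is $O(\|E\|_{\rm op}^3)d$. ∎

We also apply the lemma to the conjugate $\psi^*(y)=\sup_x\{xy-\psi(x)\}$. If $x$ is regular, then
$$
\psi^*(\psi'(x)+t)=x\psi'(x)-\psi(x)+xt+\frac{t^2}{2\psi''(x)}+o(t^2).\tag{4}
$$
Indeed, the left-hand side minus the first three terms on the right is $\sup_z\{tz-r(z)\}$, where $r(z)=\psi(x+z)-\psi(x)-\psi'(x)z=\frac12\psi''(x)z^2+o(z^2)$. For small $t\neq0$, the concave function $tz-r(z)$ vanishes at $0$ and is negative at $\pm4t/\psi''(x)$. Its supremum is attained between these points, and (4) follows.

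### 3.2 The Lower Bound

Let $M$ be feasible, and choose $\Pi$ with $M=\Pi M\Pi$. Define $Y=\psi'(b)\Pi+\psi'(a)(I-\Pi)+E$, where $E$ is symmetric with
$$
E_{11}=\varepsilon\tau H_{11}-\varepsilon^2C_{11},\qquad E_{12}=\varepsilon\tau H_{12},\qquad E_{22}=\varepsilon\alpha H_{22}.
$$
Then $Y_{11}=-V_{11}$, so $\langle Y,M\rangle\ge\psi'(b)\ell k$.

Sum the inequality $\psi(x)+\psi^*(y)\ge xy$ over the eigenvalues $x$ of $A+M$ and $y$ of $Y$, using the squared inner products of their eigenvectors as weights. The weights form a doubly stochastic matrix, and hence
$$
\operatorname{Tr}\psi(A+M)\ge\psi'(b)\ell k+\langle Y,A\rangle-\operatorname{Tr}\psi^*(Y).\tag{5}
$$
Since $\operatorname{Tr}H=0$, we have
$$
\begin{aligned}\langle Y,A\rangle={}&ak(\psi'(a)+\psi'(b))+a\operatorname{Tr}E+\varepsilon\ell\tau\operatorname{Tr}H_{11}\\&+\varepsilon^2\big(\tau\|H_{11}\|^2+2\tau\|H_{12}\|^2+\alpha\|H_{22}\|^2\big)+O(\varepsilon^3d).\end{aligned}
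$$
By Lemma 3.2 and (4),
$$
\begin{aligned}\operatorname{Tr}\psi^*(Y)={}&k(a\psi'(a)+b\psi'(b))-v_0+b\operatorname{Tr}E_{11}+a\operatorname{Tr}E_{22}\\&+\varepsilon^2\Big(\frac{\tau^2}{2\beta}\|H_{11}\|^2+\tau\|H_{12}\|^2+\frac\alpha2\|H_{22}\|^2\Big)+o(\varepsilon^2)d.\end{aligned}
$$
Substitute these into (5), and use $\varepsilon\tau\operatorname{Tr}H_{11}-\operatorname{Tr}E_{11}=\varepsilon^2\langle C,\Pi\rangle$. The result is $\operatorname{Tr}\psi(A+M)\ge v_0+\varepsilon^2q(\Pi)-o(\varepsilon^2)d$.

### 3.3 A Feasible Design for the Upper Bound

Let $\langle H,\Pi\rangle=0$, so that $\operatorname{Tr}H_{11}=\operatorname{Tr}H_{22}=0$. Put
$$
M=(\ell+t)\Pi+\varepsilon(\tau/\beta-1)H_{11},
$$
where $t$ is determined by $\langle V,M\rangle=\mu\ell k$. We have $\langle V,\Pi\rangle=\mu k+\varepsilon^2\langle C,\Pi\rangle$ and $\langle V,H_{11}\rangle=-\varepsilon\tau\|H_{11}\|^2+O(\varepsilon^2d)$. Hence $t=O(\varepsilon^2)$ and
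$$
-\mu kt=\varepsilon^2\ell\langle C,\Pi\rangle+\varepsilon^2(\tau-\tau^2/\beta)\|H_{11}\|^2+O(\varepsilon^3d).
$$
For small $\varepsilon$, the matrix $M$ is positive semidefinite of rank $k$, and so it is feasible. Apply Lemma 3.2 with $s_1=b$, $s_2=a$, and $S+E=A+M$. Up to $O(\varepsilon^3)$ in operator norm, the blocks of $E$ are $\varepsilon(\tau/\beta)H_{11}+t\Pi$, $\varepsilon H_{12}$, and $\varepsilon H_{22}$. Therefore
$$
\operatorname{Tr}\psi(A+M)=v_0-\mu kt+\varepsilon^2\Big(\frac{\tau^2}{2\beta}\|H_{11}\|^2+\tau\|H_{12}\|^2+\frac\alpha2\|H_{22}\|^2\Big)+o(\varepsilon^2)d,
$$
which equals $v_0+\varepsilon^2q(\Pi)+o(\varepsilon^2)d$. This proves Proposition 3.1. ∎

## 4 Construction of Hard Instances

We have $\|H_{11}\|^2+\|H_{12}\|^2=\langle H^2,\Pi\rangle$ and $\|H_{22}\|^2+\|H_{12}\|^2=\langle H^2,I-\Pi\rangle$. Consequently,
$$
q(\Pi)=\kappa\|H_{12}\|^2+\langle\ell C+\nu H^2,\Pi\rangle+\frac\alpha2\|H\|^2,\qquad\kappa:=\frac{\tau^2-\alpha\beta}{2\beta},\quad\nu:=\tau-\frac{\tau^2}{2\beta}-\frac\alpha2.\tag{6}
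$$
If $\kappa=0$, then $q$ is affine in $\Pi$. We will show that $\kappa\ne0$ implies hardness.

**Definition 4.1.** An *obstruction* for $\psi$ is a pair of regular points $a<b$ with $\psi'(b)<0$ and $\tau^2\ne\alpha\beta$.

The number $\alpha\beta-\tau^2$ is the determinant of the $2\times2$ Loewner matrix of $\psi'$ [4, Chapter V]. Both signs occur within Kiefer's family.

**Example 4.1.** For $p=-1$ and $(a,b)=(1,2)$, we have $\tau^2=9/16>1/2=\alpha\beta$. For $p=1/2$ and $(a,b)=(1,4)$, we have $\tau^2=1/36<1/32=\alpha\beta$.

**Lemma 4.2.** *Suppose that $\psi$ has no obstruction. Then $\psi'$ is a Möbius function on every open interval on which $\psi'<0$ and almost every point is regular.*

This lemma suffices for smooth decreasing criteria. It says nothing about $\varphi(x)=\max\{1-x,0\}$, which has no regular points, or about the range where $\varphi$ increases. To treat all criteria, we couple each parameter to an auxiliary parameter that is expensive to measure. For $c,g>0$ and $x>g^2/c$, define
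$$
\psi_{c,g}(x):=\operatorname{Tr}\varphi\begin{pmatrix}x&g\\g&c\end{pmatrix}=\varphi(\lambda_-(x))+\varphi(\lambda_+(x)),\qquad\lambda_\pm(x):=\frac{x+c}2\pm\sqrt{\frac{(x-c)^2}4+g^2}.
$$
This function is convex because $S\mapsto\operatorname{Tr}\varphi(S)$ is convex.

**Lemma 4.3.** *If $\varphi$ is neither non-decreasing nor of the form (1), then some $\psi_{c,g}$ has an obstruction.*

For a graph $G$ on $n$ vertices, let $u(G)$ be the number of edges outside a maximum cut. We use the following consequence of [3]: there is $\gamma_0>0$ such that approximating $u(G)$ within $\gamma_0n$ is NP-hard for simple graphs of maximum degree at most three. (Parallel edges can be removed by subdividing every edge twice, which preserves $u$.) The next lemma encodes $u(G)$ with matrices of bounded operator norm.

**Lemma 4.4.** *There is an absolute constant $L$ with the following property. For every $\zeta>0$, there are a rational $\eta>0$ and a polynomial-time algorithm that maps such a graph $G$ to integer matrices $D=D^\top$ and $K_0=-K_0^\top$ of some order $k$. Their operator norms are bounded in terms of $\zeta$ alone. With*
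$$
d=2k,\quad H=\operatorname{diag}(D,-D),\quad K=\operatorname{diag}(K_0,-K_0),\quad J(U)=\|UH-HU+\eta K\|^2,\quad\bar u=\frac{4u(G)}{Ln},
$$
*the following hold.*

*(i) Every orthogonal $U$ satisfies $J(U)\ge\eta^2(\bar u-\zeta)d$.*

*(ii) Some symmetric orthogonal $Q$ with $\operatorname{Tr}Q=0$ satisfies $J(\operatorname{diag}(Q,Q))\le\eta^2(\bar u+\zeta)d$.*

We first deduce the main results. The three lemmas are proved in Sections 4.2 and 4.3.

### 4.1 The Reduction

*Proof of Theorem 1.1, parts 2 and 3.*

**Step 1: a criterion with an obstruction.** Let $(a,b)$ be an obstruction for $\psi$. Apply Lemma 4.4 with $\zeta=\gamma_0/(2L)$. Let $\sigma$ be the sign of $\kappa$, and let
$$
T=I_d\ \text{ if }\sigma=1,\qquad T=\begin{pmatrix}0&I_k\\I_k&0\end{pmatrix}\ \text{ if }\sigma=-1.
$$
Then $HT=\sigma TH$. For $R=2\Pi-I$, the matrix $TR$ is orthogonal, and $J(TR)=\|RH-\sigma HR+\eta TK\|^2$. Computing in blocks gives
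$$
\|RH-HR\|^2=8\|H_{12}\|^2,\qquad\|RH+HR\|^2=4\|H\|^2-8\|H_{12}\|^2.
$$
Therefore
$$
J(TR)=8\sigma\|H_{12}\|^2+\langle C_0,\Pi\rangle+j_0,
$$
where $C_0$ is the symmetric part of $4\eta(TKH-\sigma HTK)$, and $j_0=O(d)$ is an explicit rational number independent of $\Pi$. Choose $C$ so that $\ell C+\nu H^2=\frac{|\kappa|}8C_0$. Its operator norm is bounded independently of $G$, and (6) becomes
$$
q(\Pi)=\frac{|\kappa|}8\big(J(TR)-j_0\big)+\frac\alpha2\|H\|^2.
$$

Lemma 4.4(i) now bounds $q$ from below for every $\Pi$. For the matrix $Q$ in Lemma 4.4(ii), the matrix $R=T\operatorname{diag}(Q,Q)$ is symmetric and orthogonal, and $\operatorname{Tr}R=\langle H,R\rangle=0$. Hence $\Pi=(I+R)/2$ has rank $k$ and is admissible in the upper bound of Proposition 3.1.

Let $\varepsilon$ be a sufficiently small constant. The target matrices in (3) are linear combinations of the rational matrices $I,H,H^2,C_0$, with coefficients independent of $G$. Rounding these coefficients gives rational $A$ and $W$ that satisfy (3). Put
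$$
\rho:=\frac{\varepsilon^2\eta^2|\kappa|}8,\qquad v_1:=v_0+\varepsilon^2\Big(\frac\alpha2\|H\|^2-\frac{|\kappa|}8j_0\Big).
$$
Since $\zeta$ and $\eta$ were fixed before $\varepsilon$, Proposition 3.1 gives
$$
\big|\mathrm{OPT}_\psi(A,W,k)-v_1-\rho\bar ud\big|\le2\rho\zeta d.\tag{7}
$$
The number $v_1$ is a combination of $k,\|H\|^2,j_0=O(d)$ with constant coefficients, so it can be computed within $\rho\zeta d$. Any number within $4\rho\zeta d$ of $v_1+\rho\bar ud$ thus determines $\bar u$ within $5\zeta$, and $u(G)$ within $\gamma_0n$. Computing such a number is NP-hard.

**Step 2: proof of part 3.** By Lemma 4.2, $\varphi$ itself has an obstruction. Apply Step 1 with $\psi=\varphi$, and take $\gamma=\rho\zeta$. By (3), both condition numbers are at most $1+\delta$ if $\varepsilon$ is small enough.

**Step 3: proof of part 2.** By Lemma 4.3, some $\psi=\psi_{c,g}$ has an obstruction $(a,b)$. Choose a compact subinterval of $(0,\infty)$ that contains $\lambda_\pm(a)$ and $\lambda_\pm(b)$ in its interior. Let $\varphi_0$ agree with $\varphi$ there and continue along supporting lines. Then $\varphi_0\le\varphi$, and $\varphi_0$ is convex and Lipschitz.

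Let $\psi_0$ be obtained from $\varphi_0$ as $\psi$ is from $\varphi$. The functions $\psi$ and $\psi_0$ agree near $a$ and $b$. For small $\varepsilon$, estimate (7) therefore holds for both, with the same $A,W,v_1,\rho$.

For a large integer constant $\omega$, consider the instance of dimension $2d$ given by
$$
\tilde A=\begin{pmatrix}A&gI\\gI&cI\end{pmatrix},\qquad\tilde W=\begin{pmatrix}W&0\\0&\omega I\end{pmatrix}.
$$
Since $a>g^2/c$ and $\varepsilon$ is small, both spectra lie in a fixed compact subset of $(0,\infty)$. Write a feasible design as $\tilde X=\binom{X_1}{X_2}$. If $X_2=0$, then diagonalizing $A+X_1X_1^\top$ shows that the objective equals $\operatorname{Tr}\psi(A+X_1X_1^\top)$. In general, the columns of $X_1$ lie in $B_W$, and $\|X_2\|^2\le k/\omega$. Replacing $X_2$ by $0$ thus changes $\tilde X\tilde X^\top$ in trace norm by at most
$$
2\|X_1\|\|X_2\|+\|X_2\|^2=O(d/\sqrt\omega).
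$$
By Lidskii's theorem [4, Chapter III], $\operatorname{Tr}\varphi_0$ is Lipschitz in trace norm with the same constant as $\varphi_0$. It follows that
$$
\mathrm{OPT}_{\psi_0}(A,W,k)-O(d/\sqrt\omega)\le\mathrm{OPT}_{\varphi_0}(\tilde A,\tilde W,k)\le\mathrm{OPT}_\varphi(\tilde A,\tilde W,k)\le\mathrm{OPT}_\psi(A,W,k).
$$
Choose $\omega$ so that the error term is at most $\rho\zeta d/2$.

Finally, replace $c$ and $g$ in $\tilde A$ by nearby rationals. The lower bound involves the Lipschitz function $\varphi_0$. The upper bound in (7) is witnessed by the design of Section 3.3, whose information matrix has spectrum in a fixed compact set. So a fixed precision changes both bounds by at most $\rho\zeta d/2$. The optimal value of the rational instance is then within $3\rho\zeta d$ of $v_1+\rho\bar ud$, and part 2 follows with $\gamma=\rho\zeta/2$. ∎

*Proof of Corollary 1.2, part 2.* For finite $p<1$ with $p\ne0$, the function $\varphi'(x)=-x^{p-1}$ is not a Möbius function, so part 3 of Theorem 1.1 applies. On its instances, $\Phi_p(A+M)$ lies between $\lambda_1(A)$ and $\operatorname{Tr}(A+M)/d$, and hence in a fixed compact subset of $(0,\infty)$. A relative error $\gamma$ in $\Phi_p$ therefore causes an error $O(\gamma d)$ in $\operatorname{Tr}\varphi=-d\,\Phi_p^p/p$. ∎

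### 4.2 Existence of an Obstruction

We will use the following fact twice. Suppose that a non-decreasing function $f$ satisfies
$$
(e_1x+e_2)f(x)=e_3x+e_4,\qquad(e_1,e_2,e_3,e_4)\ne0,\tag{8}
$$
on a dense subset of an open interval. Then $f$ is a Möbius function on that interval. Indeed, $(e_1,e_2)\ne0$, and the quotient has no pole in the interval because $f$ is locally bounded. A monotone function that agrees with a continuous function on a dense subset of an open interval agrees with it throughout.

*Proof of Lemma 4.2.* Write $f=\psi'$ and $h=\sqrt{\psi''}$. For regular points $x,y$ of the interval, the absence of an obstruction gives $f(x)-f(y)=(x-y)h(x)h(y)$. Fix two regular points $y_1\ne y_2$, and eliminate $h(x)$ to obtain
$$
(f(x)-f(y_1))(x-y_2)h(y_2)=(f(x)-f(y_2))(x-y_1)h(y_1).
$$
This is a relation of the form (8). It is nontrivial, because the coefficient of $f(x)$ is nonzero at $x=y_1$. ∎

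*Proof of Lemma 4.3.* Suppose that no $\psi_{c,g}$ has an obstruction, and write $f=\varphi'$. We have
$$
\lambda_-<c<\lambda_+,\qquad\lambda_\pm'>0,\qquad\lambda_-'+\lambda_+'=1,\qquad\lambda_+''=-\lambda_-''>0.
$$
Hence
$$
\psi_{c,g}'=f(\lambda_-)\lambda_-'+f(\lambda_+)\lambda_+'\tag{9}
$$
everywhere. Since $f$ is differentiable almost everywhere, $\psi_{c,g}''\ge(f(\lambda_+)-f(\lambda_-))\lambda_+''$ almost everywhere. Lemma 4.2 now gives the following.

(∗) *The function $\psi'_{c,g}$ is a Möbius function on every open interval on which $\psi'_{c,g}<0$ and $f(\lambda_-)<f(\lambda_+)$.*

Let $x_*=\sup\{x:f(x)<0\}\in(0,\infty]$. We show that $f$ is a Möbius function, first on $(0,x_*)$ and then everywhere. This contradicts the hypothesis on $\varphi$.

**The decreasing range.** Since $f$ is not constant, we can choose $c$ so that $f$ is constant on no neighborhood of $c$. Then $f(\lambda_-)<f(\lambda_+)$ for all $x$ and $g$. By (9), $\psi'_{c,g}(x)\to f(x)$ as $g\downarrow0$, at every continuity point $x\ne c$ of $f$.

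Let $0<x_1<x_2<x_*$, where $x_2$ is such a point. For small $g$, we have $\psi'_{c,g}<0$ on $(x_1,x_2)$. By (∗), $\psi'_{c,g}$ satisfies a relation (8) there, and we normalize its coefficient vector to unit length. Passing to a convergent subsequence shows that $f$ satisfies (8) on a dense subset of $(x_1,x_2)$. Letting $x_1\downarrow0$ and $x_2\uparrow x_*$, we find a Möbius function $f_0$ with $f=f_0$ on $(0,x_*)$.

**The remaining range.** Suppose that $x_*<\infty$, and fix $0<s<x_*<t$. For small $\theta>0$, define $c,g,x_0$ by
$$
c+\mathrm ig=\frac{s+t}2+\frac{t-s}2\,\mathrm e^{2\mathrm i\theta},\qquad x_0=s+t-c.
$$
Then $\lambda_-(x_0)=s$, $\lambda_+(x_0)=t$, and
$$
\psi'_{c,g}(x_0)=f(s)\cos^2\theta+f(t)\sin^2\theta<0.
$$
Since $\psi'_{c,g}$ is non-decreasing and right-continuous, it is negative near $x_0$. Also $f(\lambda_-)<0\le f(\lambda_+)$ near $x_0$. By (∗), $\psi'_{c,g}$ agrees near $x_0$ with a Möbius function $f_\theta$.

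Use $z=\lambda_+(x)$ as the variable. Then $x=z-g^2/(z-c)$ and $\lambda_-=c-g^2/(z-c)$. Multiplying (9) by $dx/dz$ gives, for real $z$ near $t$,
$$
f(z)=f_\theta\Big(z-\frac{g^2}{z-c}\Big)\Big(1+\frac{g^2}{(z-c)^2}\Big)-f_0\Big(c-\frac{g^2}{z-c}\Big)\frac{g^2}{(z-c)^2}.
$$
The right-hand side is a rational function $F$. It does not depend on $\theta$, because it agrees with $f$ near $t$.

Evaluate $F$ at $z=c+\mathrm ig$. The arguments of $f_\theta$ and $f_0$ become $c+2\mathrm ig$ and $c+\mathrm ig$. These are not real, so they are not poles. Since $g^2/(z-c)^2=-1$, we obtain
$$
F(c+\mathrm ig)=f_0(c+\mathrm ig).
$$
As $\theta$ varies, this gives infinitely many points of agreement, so $F=f_0$. Thus $f=f_0$ on $(x_*,\infty)$ as well. By the fact stated with (8), $f$ is a Möbius function on $(0,\infty)$. ∎

### 4.3 Encoding a Graph with Bounded Matrices

A matrix of bounded norm can have only boundedly many well-separated eigenvalues. Commutation with $H$ can therefore force $U$ into only boundedly many blocks, whereas we need one sign for each vertex. The following lemma supplies the missing rigidity.

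**Lemma 4.5.** *There are absolute constants $r$ and $\Lambda_0$ with the following property. Let $p\ge n$ be a prime, and let $m=p^2+p+1$. In time polynomial in $p$, one can construct permutation matrices $P_1,\dots,P_r$ of order $nm$ that commute with all the matrices $\Delta_x:=\operatorname{diag}(x)\otimes I_m$, $x\in\mathbb R^n$. For every real $Z$ with $\|Z\|_{\rm op}\le1$, some $x\in[-1,1]^n$ satisfies*
$$
\|Z-\Delta_x\|\le\Lambda_0\max_j\|ZP_j-P_jZ\|+2\sqrt n.
$$

*Proof.* Let $\Gamma$ be the group generated by the $3\times3$ elementary matrices over $\mathbb Z[t]$. It has Kazhdan's property (T) [7, Theorem 1.1]; this commutative case is due to Shalom and Vaserstein. Thus there are $\xi_1,\dots,\xi_r\in\Gamma$ and $\Lambda_0$ such that, in every unitary representation of $\Gamma$, each vector $v$ is within $\Lambda_0\max_j\|\xi_jv-v\|$ of the subspace of invariant vectors.

For $i=1,\dots,n$, evaluation at $t=i$ modulo $p$ maps $\Gamma$ onto $\mathrm{SL}_3(\mathbb F_p)$. This group acts doubly transitively on the $m$ points of the projective plane. The resulting permutation representation $\pi_i$ is therefore the sum of the trivial representation and a representation $\pi_i^0$ that is irreducible over $\mathbb C$. The $\pi_i^0$ are pairwise inequivalent, because an elementary matrix with off-diagonal entry $t-i$ acts trivially in $\pi_i^0$ and in none of the others. Let $\pi=\bigoplus_i\pi_i$ and $P_j=\pi(\xi_j)$.

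Let $\Gamma$ act on matrices by conjugation. The invariant matrix nearest to $Z$ is its average $\bar Z$ over the finite group $\pi(\Gamma)$. It is real, satisfies $\|\bar Z\|_{\rm op}\le1$, and is within $\Lambda_0\max_j\|ZP_j-P_jZ\|$ of $Z$. By Schur's lemma, $\bar Z$ acts on the space of $\pi_i^0$ as a scalar $x_i\in[-1,1]$. Hence $\bar Z-\Delta_x$ has rank at most $n$ and operator norm at most $2$. ∎

*Proof of Lemma 4.4.* Let $L=2r+2$. We will choose a large integer $w$ and then a small rational $\eta$, both depending only on $\zeta$. Constants in $O(\cdot)$ are absolute, and those in $O_w(\cdot)$ may depend on $w$.

**The construction.** Let $p$ be the least prime with $p\ge\max\{n,w\}$, and take $m$ and $P_1,\dots,P_r$ from Lemma 4.5. Put $k=Lnm$. We view matrices of order $k$ as $L\times L$ arrays of blocks of order $nm$. Let $D=\operatorname{diag}(I,2I,\dots,LI)$. Let $K_0$ be the skew-symmetric matrix whose only nonzero blocks on or above the diagonal are
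$$
K_{i,i+1}=wI\ \ (1\le i<L),\qquad K_{1,2j+2}=wP_j\ \ (1\le j\le r),\qquad K_{1,3}=A_G\otimes I_m,
$$
where $A_G$ is the adjacency matrix of $G$. Then $\|K_0\|_{\rm op}=O(w)$. Write $u=u(G)\le3n/2$, and note that $\bar ud=8mu$.

For a block diagonal matrix $Q=\operatorname{diag}(Q_1,\dots,Q_L)$, define
$$
\mathcal E_0(Q):=\frac12\big(\|K_0\|^2+\langle Q^\top K_0,K_0Q\rangle\big)=\sum_{i<j}\big(\|K_{i,j}\|^2+\langle Q_i^\top K_{i,j},K_{i,j}Q_j\rangle\big).\tag{10}
$$

**A bound for block diagonal matrices.** We claim that if $\|Q\|_{\rm op}\le1$, then
$$
\mathcal E_0(Q)\ge4mu-O(nm/w).\tag{11}
$$
Each summand in (10) is at least $\frac12\|Q_i^\top K_{i,j}+K_{i,j}Q_j\|^2\ge0$. We may assume that $\mathcal E_0(Q)\le4mu\le6nm$. Write $Z\approx Z'$ if $\|Z-Z'\|=O(\sqrt{nm}/w)$.

The summands $(i,i+1)$ give $Q_{i+1}\approx-Q_i^\top$. Hence $Q_3\approx Q_1$ and $Q_{2j+2}\approx-Q_1^\top$. The summands $(1,2j+2)$ then give $Q_1^\top P_j\approx P_jQ_1^\top$. Since $m\ge w^2$, Lemma 4.5 yields $x\in[-1,1]^n$ with $Q_1^\top\approx\Delta_x$, and so $Q_3\approx\Delta_x$.

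As $\|K_{1,3}\|_{\rm op}\le3$, the summand $(1,3)$ is within $O(nm/w)$ of
$$
2m\sum_{\{i,j\}\in E(G)}(1+x_ix_j).
$$
This expression is affine in each coordinate. Its minimum over $[-1,1]^n$ is attained at a sign vector and equals $4mu$. This proves (11).

**Proof of (i).** Let $U$ be orthogonal, and put $\mathcal E(U)=\frac12(\|K\|^2+\langle U^\top K,KU\rangle)$. The matrix $H-U^\top HU$ is symmetric. Keeping only the skew-symmetric part gives
$$
J(U)=\|H-U^\top HU+\eta U^\top K\|^2\ge\frac{\eta^2}4\|U^\top K+KU\|^2=\eta^2\mathcal E(U).
$$
We may assume that $J(U)\le8\eta^2mu$, and then $\|UH-HU\|=O_w(\eta\sqrt d)$.

Let $\bar U=\operatorname{diag}(Q^+,Q^-)$ consist of the $2L$ diagonal blocks of $U$, so that $\|\bar U\|_{\rm op}\le1$. On these blocks, $H$ takes the distinct integer values $\pm1,\dots,\pm L$. Hence $\|U-\bar U\|\le\|UH-HU\|$, and so $|\mathcal E(U)-\mathcal E(\bar U)|=O_w(\eta d)$. Since $\mathcal E(\bar U)=\mathcal E_0(Q^+)+\mathcal E_0(Q^-)$, the bound (11) gives
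$$
J(U)\ge\eta^2\big(\bar u-O(1/w)-O_w(\eta)\big)d.\tag{12}
$$

**Proof of (ii).** Let $x\in\{\pm1\}^n$ describe a maximum cut, and let $Q_0=\operatorname{diag}(\Delta_x,-\Delta_x,\dots,\Delta_x,-\Delta_x)$. This matrix is symmetric, orthogonal, and traceless, and it commutes with $D$. All summands of $\mathcal E_0(Q_0)$ vanish except $(1,3)$, so $\mathcal E_0(Q_0)=4mu$.

Put $K^\pm=\frac12(K_0\pm Q_0K_0Q_0)$. Then $\|K^+\|^2=\mathcal E_0(Q_0)$. The matrix $K^-$ is skew-symmetric, has zero diagonal blocks, and anticommutes with $Q_0$. Define $S$ blockwise by $S_{i,i}=0$ and $S_{i,j}=K^-_{i,j}/(i-j)$. Then $S$ is symmetric, $\|S\|_{\rm op}=O(w)$, $SQ_0=-Q_0S$, and $SD-DS=-K^-$.

Since $(Q_0+\eta S)^2=I+\eta^2S^2$, the matrix
$$
Q=(Q_0+\eta S)(I+\eta^2S^2)^{-1/2}
$$
is symmetric and orthogonal. Its trace is an integer that depends continuously on $\eta$, and so it is zero. In operator norm, $Q=Q_0+\eta S+O_w(\eta^2)$, and hence $QD-DQ+\eta K_0=\eta K^++O_w(\eta^2)$. Therefore
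$$
J(\operatorname{diag}(Q,Q))=2\|QD-DQ+\eta K_0\|^2\le\eta^2\big(\bar u+O_w(\eta)\big)d.\tag{13}
$$
Choosing $w$ large and then $\eta$ small makes the errors in (12) and (13) at most $\zeta$. ∎

## 5 Conclusion

We classified all convex trace criteria for design with prior information on an ellipsoid. Apart from the trivial non-decreasing criteria, and assuming P ≠ NP, the tractable ones are the shifted log-determinants and the quadratics, up to affine terms. The tractability of any other trace criterion on the ball thus depends on the ball's exact symmetry. For Kiefer's criteria other than D, E, and T, it is lost under an arbitrarily small distortion.

The constants $\gamma$ produced by our proof are small, and we have not tried to estimate them. In particular, the best polynomial-time efficiency for A-optimal design on an ellipsoid lies between $1/2$ and $1-\gamma$, and its value remains open. It would also be interesting to extend the classification to spectral criteria that are not sums over the eigenvalues, among which E-optimality is a tractable example.
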